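\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A sharp lower bound on the average Hellinger error of Generalised Pareto approximation under a log-GW tail limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-Generalised Weibull (log-GW) tail limit was proposed because a Generalised Pareto (GP) tail with its limiting shape can fail at very high quantiles. This article determines how well the GP model can fit such tails if all its parameters are chosen freely at each threshold. Let $q(y)$ be the quantile with probability of exceedance $\e^{-y}$, and $\Delta(y)$ the Hellinger distance from the distribution of its exceedances to the GP family. If $\log q$ is extended regularly varying with index $\theta\ne1$ and with auxiliary function $g$ bounded away from $1$, then on average over $[y,\lambda y]$ for any $\lambda>1$, $\Delta$ is asymptotically at least
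\[
\frac{|\theta-1|\,|g(y)-1|}{2y\,(y+g(y))}.
\]
Neither smoothness nor a classical domain of attraction is assumed. The bound is attained by a distribution with asymptotically the same log-survival function, and it is false without averaging. The proof rests on a sharp limit to the speed at which the GP shape can change with the threshold, valid for every distribution wherever $\Delta$ is small. This also shows that integrability of $\Delta$ forces a classical GP tail limit, and that no nonincreasing, nonintegrable bound on $\Delta$ does.
\end{abstract}

\begin{quote}
\textbf{Mathematics Subject Classification (2020)}: 60G70, 62G32, 26A12, 41A27
\end{quote}

\section{Introduction}

In applications of extreme value theory, high quantiles are commonly estimated by fitting a Generalised Pareto (GP) distribution to the exceedances of a threshold. Let $F$ be a distribution function, $U$ the left-continuous inverse of $1/(1-F)$, and $q:=U\circ\exp$. For a nondecreasing function $f$ and a positive function $w$, we will write $f\in ERV_{\{\gamma\}}(w)$, or just $f\in ERV_{\{\gamma\}}$, if
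\begin{equation}
\lim_{t\to\infty}\frac{f(t\lambda)-f(t)}{w(t)}=h_\gamma(\lambda):=\int_1^\lambda t^{\gamma-1}dt\quad\forall\lambda>0.\label{erv}
\end{equation}
The convergence is then locally uniform, and $w$ can and will be taken regularly varying with index $\gamma$ (\citet{HF}, Appendix B). The GP model is justified by the GP tail limit $U\in ERV_{\{\gamma\}}$.

For probabilities of exceedance $n^{-\tau}$, with $n$ the sample size and $\tau>1$, \citet{dV} proposed to assume instead the \emph{log-GW tail limit}
\begin{equation}
\log q\in ERV_{\{\theta\}}(g);\label{lgw}
\end{equation}
see \citet{dVC} and \citet{ADGG} for further estimators based on it. Proposition 1 of \citet{dV} shows that GP extrapolation leads to two special cases of (\ref{lgw}). A GP limit with $\gamma>0$ gives $\theta=1$. If $\gamma=0$, then exponential extrapolation from $U(t)$ to $U(t^\lambda)$ has a vanishing relative error for all $\lambda>1$ only if $q\in ERV_{\{1\}}$, so $\theta=0$ and $g\to1$. Section 6 of that article derives the same restriction from convergence to the GP limit with $\gamma=0$ at the rate $o(1/\log t)$. The errors of exponential and Pareto extrapolation are analysed further in \citet{ADG}.

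These statements keep the shape at its limiting value, whereas a fitted shape varies with the threshold. It has been known since \citet{FT} that such a \emph{penultimate} approximation can be much better. For normal maxima, it reduces the error from order $1/\log n$ \citep{Hall} to order $1/(\log n)^2$ \citep{Cohen}. General rates are found in \citet{GdH} and \citet{Kaufmann} for maxima, and in \citet{Smith} and \citet{Worms} for exceedances; \citet{Smith} includes the Hellinger distance. These authors work under von Mises-type conditions on derivatives of $F$, under which the error is governed by the derivative of the local shape $q''/q'$. For a fixed limiting shape, Hellinger rates are given in \citet{PR}, and converse results in \citet{FM}.

The limit (\ref{lgw}) gives no control of derivatives. It is unaffected by multiplying $\log(1-F)$ by a factor $1+o(1)$, and such a factor can change the distribution of the exceedances completely. One might therefore hope that a suitable factor makes the GP fit as good as desired. This article shows that in general it cannot, and finds the least possible average error, including its constant. The bound vanishes to leading order exactly in the two cases singled out by de Valk. We know of no earlier lower bound on the penultimate error under a first-order tail assumption alone.

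Whenever (\ref{lgw}) is used, it is understood that $U(\infty)>1$.

\section{Approximation error and change of shape}

Let $E$ be a standard exponential random variable, so $q(E)\sim F$. For $y>0$, let $P_y$ be the distribution of $q(y+E)$. If $F$ is continuous, then this is the distribution of $X\sim F$ given $X>q(y)$; otherwise, an atom at the threshold is split so as to retain a probability of exactly $\e^{-y}$. A GP distribution is the distribution of $\mu+\sigma h_\gamma(\e^E)$ with $\mu,\gamma\in\R$ and $\sigma>0$. Define\footnote{$\Delta$ is measurable: the infimum may be restricted to rational parameters by Scheff\'e's lemma, and $H$ is lower semicontinuous under weak convergence.}
\begin{equation}
\Delta(y):=\inf_{G\textrm{ GP}}H(P_y,G),\qquad H^2(P,G):=\int\bigl(\sqrt{dP}-\sqrt{dG}\bigr)^2.
\end{equation}
Our upper bounds on $\Delta$ all use $\mu=q(y)$, so the results about $\Delta$ remain valid if the location is fixed at the threshold.

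A local shape which does not require derivatives is the deterministic analogue of the estimator of \citet{Pickands},
\begin{equation}
\gamma_P(y):=\log\frac{q(y+3)-q(y+2)}{q(y+2)-q(y+1)}.
\end{equation}
Changes of shape will be measured using
\begin{equation}
m(\gamma):=\max(1+\gamma,-\gamma),\qquad
L(\gamma):=\int_0^\gamma\frac{dt}{m(t)}=
\begin{cases}\log(1+\gamma)&\textrm{if }\gamma\ge-\frac12,\\ -\log(-4\gamma)&\textrm{if }\gamma<-\frac12.\end{cases}
\end{equation}
Note that $L$ is an increasing bijection of $\R$. The following result involves no regularity assumption on $F$.

\begin{theorem}\label{speed}
For every $\eta\in(0,1)$, there are constants $\varepsilon>0$ and $C<\infty$ such that the following holds. For every $F$, there is a function $\Gamma$, continuously differentiable on an open set containing $\{y:\Delta(y)\le\varepsilon\}$, such that whenever $\Delta(y)\le\varepsilon$, $\gamma_P(y)$ is finite and
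\begin{equation}
|\Gamma(y)-\gamma_P(y)|\le C\,m(\Gamma(y))\Delta(y),\qquad
|\Gamma'(y)|\le(2+\eta)\,m(\Gamma(y))\Delta(y).\label{pointwise}
\end{equation}
Furthermore, if $\Delta\le\varepsilon$ on $[y_1,y_2]$, then
\begin{equation}
\bigl|L(\gamma_P(y_2))-L(\gamma_P(y_1))\bigr|\le(2+\eta)\int_{y_1}^{y_2}\Delta(y)dy+2C\bigl(\Delta(y_1)+\Delta(y_2)\bigr).\label{integrated}
\end{equation}
\end{theorem}
\begin{proof}See Subsection \ref{p1}.\end{proof}

Thus every change of shape must be paid for by a lack of fit at the thresholds in between. A first consequence is that a sufficiently accurate penultimate approximation implies an ordinary limit.

\begin{corollary}\label{doa}
(a) If $\int_1^\infty\Delta(y)dy<\infty$, then $\gamma_P(y)$ tends to a finite limit $\gamma$, and $U\in ERV_{\{\gamma\}}(w)$ for some $w$.

(b) If in addition, $\gamma=0$ and $\int_y^\infty\Delta(z)dz=o(1/y)$, then $q\in ERV_{\{1\}}$ and
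\[
U(t^\lambda)-U(t)\sim(\lambda-1)w(t)\log t\quad\textrm{as }t\to\infty\quad\forall\lambda>1.
\]
\end{corollary}
\begin{proof}See Subsection \ref{p2}.\end{proof}

Assertion (b) is a counterpart, for a free shape, of de Valk's result on the rate $o(1/\log t)$. With $y=\log t$, the critical rate is now $1/(\log t)^2$. Neither the constant in Theorem \ref{speed} nor the rates in Corollary \ref{doa} can be improved:

\begin{proposition}\label{sharp}
(a) For every $\gamma\in\R$, there is an $F$ with $U\in ERV_{\{\gamma\}}$, $\Delta(y)=O(y^{-2})$ and
\[
\bigl|L(\gamma_P(2y))-L(\gamma_P(y))\bigr|\sim2\int_y^{2y}\Delta(z)dz\sim\frac1{2m(\gamma)y}\quad\textrm{as }y\to\infty.
\]

(b) For every positive nonincreasing function $\omega$ with $\int_1^\infty\omega(y)dy=\infty$, there is an $F$ with $\Delta(y)=o(\omega(y))$ which has no GP tail limit.

(c) For every $c>0$, there is an $F$ with $U\in ERV_{\{0\}}$ and $\Delta(y)\le cy^{-2}$ eventually, for which $q\notin ERV_{\{1\}}$.
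\end{proposition}
\begin{proof}See Subsection \ref{p3}.\end{proof}

\section{The least possible error under a log-GW limit}

With $\theta$ and $g$ as in (\ref{lgw}), let
\begin{equation}
\gamma_*(y):=\frac{g(y)+\theta-1}{y},\qquad
\Delta_*(y):=\frac{|\theta-1|\,|g(y)-1|}{2y\,(y+g(y))},\qquad
\alpha(y):=\frac{1+g(y)}{y+g(y)}.
\end{equation}
For an exact log-GW tail, with $y(\log q)'(y)=g(y)$ proportional to $y^\theta$, the local shape $q''/q'$ equals $\gamma_*$, and its derivative is $(\theta-1)(g(y)-1)/y^2$. In general, $\int_y^{\lambda y}\Delta_*=O(\alpha(y))$ for fixed $\lambda>1$, and this is the exact order if
\begin{equation}
\theta\ne1\quad\textrm{and}\quad\liminf_{y\to\infty}|g(y)-1|>0.\label{nondeg}
\end{equation}
The second part of (\ref{nondeg}) is automatic unless $\theta=0$. We will call $\tilde F$ \emph{log-equivalent} to $F$ if they have the same right endpoint and $\log(1-\tilde F(x))\sim\log(1-F(x))$ as $x$ increases to it. Quantities derived from $\tilde F$ will carry a tilde.

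\begin{theorem}\label{main}
Let $\log q\in ERV_{\{\theta\}}(g)$.

(a) For every $\lambda>1$, as $y\to\infty$,
\begin{equation}
\int_y^{\lambda y}\Delta(z)dz\ge\int_y^{\lambda y}\Delta_*(z)dz-o(\alpha(y)).\label{lower}
\end{equation}

(b) There is an $\tilde F$, log-equivalent to $F$ and with $\log\tilde q\in ERV_{\{\theta\}}(g)$, such that
\begin{equation}
\tilde\Delta(y)\le\Delta_*(y)+o(\alpha(y)/y).\label{upper}
\end{equation}

In particular, if (\ref{nondeg}) holds, then for every $\lambda>1$,
\[
\liminf_{y\to\infty}\frac{\int_y^{\lambda y}\Delta}{\int_y^{\lambda y}\Delta_*}\ \ge\ 1\ =\ \lim_{y\to\infty}\frac{\int_y^{\lambda y}\tilde\Delta}{\int_y^{\lambda y}\Delta_*}.
\]
\end{theorem}
\begin{proof}See Subsection \ref{p4}.\end{proof}

Since $\int_y^{\lambda y}\Delta_*=o(\alpha(y))$ if and only if $\theta=1$ or $g\to1$, we obtain a characterisation of the two cases in Proposition 1 of \citet{dV}.

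\begin{corollary}\label{two}
Let $\log q\in ERV_{\{\theta\}}(g)$. An $\tilde F$ with $\log\tilde q\in ERV_{\{\theta\}}(g)$ and $\tilde\Delta(y)=o(\alpha(y)/y)$ exists if and only if $\log q\in ERV_{\{1\}}$ or $\log q\in ERV_{\{0\}}(1)$.
\end{corollary}

Some examples are listed below. In each, only the stated asymptotic property of $F$ is assumed.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Tail & $\theta$ & $g(y)$ & $\Delta_*(y)\sim$\\
\hline
$-\log(1-F(x))\sim x^2/2$ (as for the normal) & $0$ & $1/2$ & $y^{-2}/4$\\
$-\log(1-F(x))\sim x^{1/\beta}$, $0<\beta\ne1$ & $0$ & $\beta$ & $|\beta-1|y^{-2}/2$\\
$-\log(1-F(x))\sim(\log x)^2/2$ (as for the lognormal) & $1/2$ & $\sqrt{y/2}$ & $y^{-3/2}/\sqrt{32}$\\
(\ref{lgw}) with $\theta<0$ (finite endpoint) & $\theta$ & $o(1)$ & $(1-\theta)y^{-2}/2$\\
(\ref{lgw}) with $\theta>1$ (very heavy tail) & $\theta$ & $\gg y$ & $(\theta-1)y^{-1}/2$\\
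\hline
\end{tabular}
\end{center}

\begin{remark}
The squared Hellinger distance from a sample of $k$ independent exceedances of $q(z)$ to the family of GP samples is $2-2(1-\Delta^2(z)/2)^k$. Under (\ref{lgw}) and (\ref{nondeg}), every interval $[y,\lambda y]$ contains a $z$ with $\Delta(z)\ge(1-o(1))\Delta_*(z)$. At these thresholds, the distance tends to its maximum if $k\Delta_*^2(y)\to\infty$. For $\tilde F$, it tends to zero at all thresholds in $[y,\lambda y]$ if $k\Delta_*^2(y)\to0$. The critical number of exceedances is therefore of order $y^4$ in the first example and $y^3$ in the third.
\end{remark}

The Hellinger distance is needed only for the value of the constant. Let $\Delta_K(y)$ be the Kolmogorov distance from $P_y$ to the GP family, and $\Delta_B(y)$ the Kolmogorov distance from $F^t$ with $t=\e^y$ to the three-parameter family of Generalised Extreme Value (GEV) distributions.

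\begin{proposition}\label{kolm}
There is an absolute constant $c>0$ such that Corollary \ref{doa}(a) and Theorem \ref{main}(a) remain valid if $\Delta$ is replaced by $\Delta_K$ or by $\Delta_B$, and $\Delta_*$ by $c\Delta_*$. Under (\ref{lgw}) and (\ref{nondeg}), also
\begin{equation}
\limsup_{n\to\infty}\ \frac1{\Delta_*(\log n)}\ \inf_{G\textrm{ GEV}}\ \sup_x|F^n(x)-G(x)|>0.\label{maxima}
\end{equation}
\end{proposition}
\begin{proof}See Subsection \ref{p5}.\end{proof}

For example, the penultimate rate $1/(\log n)^2$ for normal maxima cannot be improved to $o(1/(\log n)^2)$ by any distribution function with $-\log(1-F(x))\sim x^2/2$.

\section{Individual thresholds and extrapolation}

Theorem \ref{main} concerns averages over thresholds. At individual thresholds, the error can be far smaller than $\Delta_*$, though not small enough to permit extrapolation over a range of very high quantiles.

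\begin{theorem}\label{single}
Let $\log q\in ERV_{\{\theta\}}(g)$, and assume (\ref{nondeg}).

(a) There is no sequence $y\to\infty$ with GP quantile approximations $Q_y(z)=\mu_y+\sigma_yh_{\gamma_y}(\e^{z-y})$ such that
\begin{equation}
\frac{-\log(1-F(Q_y(ty)))}{ty}\to1\label{extrap}
\end{equation}
for all $t$ in a nonempty open subinterval of $(0,\infty)$.

(b) $\lim_{y\to\infty}y^{-1}\log\Delta(y)=0$.

(c) For every positive function $\omega$ with $\omega(y)=o(y)$, there is an $\tilde F$, log-equivalent to $F$ and with $\log\tilde q\in ERV_{\{\theta\}}(g)$, such that $\tilde\Delta(y)\le\e^{-\omega(y)}$ for all $y$ outside a set of asymptotic density zero.
\end{theorem}
\begin{proof}See Subsection \ref{p6}.\end{proof}

Eq. (\ref{extrap}) is convergence in the probability-based sense of \citet{dV}, which the log-GW approximation achieves by his Theorem 3. Assertions (b) and (c) show that $\e^{-o(y)}$ is the best lower bound valid at every threshold, so the averaging in Theorem \ref{main} cannot be omitted.

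\section{Discussion}

The restrictions which \citet{dV} derived for the GP model do not disappear when the shape is fitted. Under (\ref{lgw}) and (\ref{nondeg}), no choice of parameters gives convergence over a range of very high quantiles. Even just above the threshold, the average error is asymptotically at least $\Delta_*$. Irregularities in the tail can concentrate this error at a few thresholds, as in Theorem \ref{single}(c), but to leading order they cannot reduce its total below that of a smooth tail.

The function $\Gamma$ in Theorem \ref{speed} is built from deterministic versions of the generalised Pickands estimators of \citet{Drees} and \citet{Segers}. The quantity $m(\gamma)^2$, with its change of form at $\gamma=-1/2$, is familiar from that literature as an optimal asymptotic variance. Here, the weights solve a different problem: they minimise the sensitivity of the derivative of the functional with respect to the threshold.

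Our bounds are asymptotic, and they concern the GP and GEV models rather than the risk of arbitrary estimators. The best constants for $\Delta_K$ and $\Delta_B$ have not been determined. In the two cases of Corollary \ref{two}, the bound (\ref{lower}) is empty, as it must be for the Pareto and exponential distributions.

\section{Proofs and lemmas}

Let $\mathcal K$ be the set of $K\in C_c^\infty(0,\infty)$ with $\int K=1$, and write $\|J\|^2:=\int_0^\infty J^2(u)\e^udu$. We will use that $1+|\gamma|\le3m(\gamma)$ and that $m$ is $1$-Lipschitz. The latter implies
\begin{equation}
\Bigl|\log\frac{m(x')}{m(x)}\Bigr|\le|L(x')-L(x)|,\qquad
|L(x')-L(x)|\le\frac{2|x'-x|}{m(x)}\ \textrm{ if }\ |x'-x|\le\frac{m(x)}2.\label{lip}
\end{equation}
The lemmas are found in Subsection \ref{lemmas}.

\subsection{Proof of Theorem \ref{speed}}\label{p1}

For $d\in(0,1]$ and $K\in\mathcal K$, define
\[
\ell_d(v):=\log(q(v+d)-q(v)),\qquad\Gamma_{K,d}(y):=-\int K'(v-y)\ell_d(v)dv.
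\]
On the open set of $y$ for which $\ell_d$ is bounded near $y+\operatorname{supp}K$, the function $\Gamma_{K,d}$ is smooth, with $\Gamma_{K,d}'(y)=\int K''(u)\ell_d(y+u)du$.

Take $M\ge3$ with $\operatorname{supp}K\subset(1/M,M-1)$. Let $G$ be a GP distribution with parameters $\mu,\sigma,\gamma$ such that $\delta:=H(P_y,G)$ is small. The required smallness and the constants in the $O$-terms below depend only on $K$, $d$ and $M$; in particular, they do not depend on $F$ or $\gamma$. By Lemma \ref{resid}(a), for $u\in[1/M,M-1]$,
\[
q(y+u+d)-q(y+u)=\sigma\int_{u+r(u)}^{u+d+r(u+d)}\e^{\gamma v}dv,\qquad r=O(\delta).
\]
The integral of $\e^{\gamma v}$ over an interval with midpoint $x$ and length $t$ is $\e^{\gamma x}S(t)$, where $S(t):=2\gamma^{-1}\sinh(\gamma t/2)$, read as $t$ if $\gamma=0$. Since $|\sinh x|\ge|x|$, we have $|(\log S)''(t)|\le t^{-2}$ for all $\gamma$. Therefore,
\begin{equation}
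\ell_d(y+u)=\textrm{const}+\gamma u+\gamma\,\frac{r(u)+r(u+d)}2+c\bigl(r(u+d)-r(u)\bigr)+O(\delta^2)\label{ell}
\end{equation}
with $c:=(\log S)'(d)$. As $0\le\coth x-1/x\le1$ for $x>0$, this number satisfies $0\le c-1/d\le|\gamma|/2$. From (\ref{ell}), taking $d=1$ for the second relation,
\begin{equation}
\Gamma_{K,d}(y)=\gamma+O(m(\gamma)\delta),\qquad\gamma_P(y)=\gamma+O(m(\gamma)\delta).\label{close}
\end{equation}
Because $K''$ annihilates affine functions, (\ref{ell}) also gives $\Gamma'_{K,d}(y)=\int J'r+O(\delta^2)$, with
\[
J(u):=\gamma\,\frac{K'(u)+K'(u-d)}2+c\bigl(K'(u-d)-K'(u)\bigr).
\]
Here $\sup|J''|=O(m(\gamma))$. By the bound on $c-1/d$ and Taylor's theorem, $\|J+K''-\gamma K'\|\le C_Kd\,m(\gamma)$, with $C_K$ depending on $K$ only. Hence by Lemma \ref{resid}(b),
\begin{equation}
|\Gamma'_{K,d}(y)|\le2\delta\bigl(\|K''-\gamma K'\|+C_Kd\,m(\gamma)\bigr)+O(m(\gamma)\delta^2).\label{onekernel}
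\end{equation}

Next, we choose the kernels. By Lemma \ref{kernel}, there is a $K_0\in\mathcal K$ with $\|K_0'\|<1+\eta/8$. For some $R$, it satisfies
\begin{equation}
\|K_j''-\gamma K_j'\|<(1+\eta/8)m(\gamma)\quad\forall\gamma\in I_j\label{cover}
\end{equation}
with $j=0$ and $I_0:=\{|\gamma|>R\}$. By the same lemma, continuity and compactness, $[-R,R]$ is covered by bounded open intervals $I_1,\dots,I_N$ with kernels $K_1,\dots,K_N\in\mathcal K$ satisfying (\ref{cover}). Fix $d$ such that $C_{K_j}d\le\eta/8$ for all $j$, and a common $M$. Let $\chi_0,\dots,\chi_N$ be a smooth partition of unity on $\R$ with $\operatorname{supp}\chi_j\subset I_j$; all $\chi_j'$ then have compact support. These choices depend only on $\eta$. With $\Gamma_j:=\Gamma_{K_j,d}$, define
\[
\Gamma:=\sum_{j=0}^N\chi_j(\Gamma_0)\Gamma_j,\qquad\textrm{so}\qquad
\Gamma'=\sum_{j=0}^N\chi_j(\Gamma_0)\Gamma_j'+\Gamma_0'\sum_{j=0}^N\chi_j'(\Gamma_0)(\Gamma_j-\Gamma_0).
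\]
Note that $\Gamma$ does not depend on $G$.

Suppose that $\Delta(y)\le\varepsilon$, and take $G$ with $\delta\le2\varepsilon$. If $\varepsilon$ is small enough, then by (\ref{close}), $\chi_j(\Gamma_0(y))\ne0$ implies $\gamma\in I_j$. By (\ref{onekernel}) and (\ref{cover}), the first term of $\Gamma'(y)$ is therefore at most $(2+\eta/2+O(\delta))m(\gamma)\delta$ in absolute value. The second term vanishes unless $\gamma$ is in a fixed bounded set, and then it is $O(\delta^2)$ by (\ref{close}) and (\ref{onekernel}). Moreover, (\ref{close}) gives $m(\gamma)=m(\Gamma(y))(1+O(\delta))$. For small $\varepsilon$, this proves (\ref{pointwise}) with $\delta$ in place of $\Delta(y)$; now let $\delta$ tend to $\Delta(y)$.

Finally, reduce $\varepsilon$ such that $C\varepsilon\le1/2$. Then $|L(\Gamma)-L(\gamma_P)|\le2C\Delta$ by (\ref{lip}), and $|(L\circ\Gamma)'|\le(2+\eta)\Delta$, so (\ref{integrated}) follows.

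\subsection{Proof of Corollary \ref{doa}}\label{p2}

By Lemma \ref{stable}, $\Delta(y)\to0$. By (\ref{integrated}), $L(\gamma_P(y))$ has a finite limit, so $\gamma_P(y)\to\gamma\in\R$. Choose GP distributions $G_y$ with scales $\sigma_y$ and shapes $\gamma_y$ such that $H(P_y,G_y)\to0$. By (\ref{close}), $\gamma_y\to\gamma$, so by Lemma \ref{resid}(a),
\[
\frac{q(y+1+u)-q(y+1)}{\sigma_y\e^\gamma}\to\e^{-\gamma}\bigl(h_\gamma(\e^{1+u})-h_\gamma(\e)\bigr)=h_\gamma(\e^u)\quad\forall u\ge0.
\]
This is (\ref{erv}) for $U$ and $\lambda\ge1$. Comparing increments shows that $w(t\lambda)/w(t)\to\lambda^\gamma$, which extends it to all $\lambda>0$. This proves (a).

Under the conditions of (b), Lemma \ref{stable} gives $\Delta(y)=o(1/y)$, and letting $y_2\to\infty$ in (\ref{integrated}) gives $\gamma_P(y)=o(1/y)$. Therefore, $\ell_1(y+j)-\ell_1(y)=\sum_{i=0}^{j-1}\gamma_P(y-1+i)\to0$ uniformly in the integers $j\in[0,\lambda y]$. Summing the spacings and using monotonicity of $q$,
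\[
q(\lambda y)-q(y)\sim(\lambda-1)y\,(q(y+1)-q(y))\sim(\lambda-1)y\,w(\e^y)\quad\forall\lambda>1,
\]
which proves (b).

\subsection{Proof of Proposition \ref{sharp}}\label{p3}

We specify an increasing $q$ by prescribing $\varphi:=(\log q')'$ on $[1,\infty)$. Since $\log(q'(v+1)/q'(v))=\int_v^{v+1}\varphi$, the number $\gamma_P(y)$ lies between the extreme values of $\varphi$ on $[y+1,y+3]$.

Take $\varphi(y)=\gamma+c/y$ with $c>0$. Then $\gamma_P(y)=\gamma+c/y+O(y^{-2})$. Lemma \ref{fit}, with $b=-cy^{-2}$ and $\epsilon=2cy^{-2}$, gives
\[
\Delta(y)\le\frac{c+o(1)}{2m(\gamma)y^2},
\]
and $U\in ERV_{\{\gamma\}}$ by Corollary \ref{doa}. For $c=1$, we find $|L(\gamma_P(2y))-L(\gamma_P(y))|\sim1/(2m(\gamma)y)$ and $2\int_y^{2y}\Delta\le(1+o(1))/(2m(\gamma)y)$. The reverse inequality follows from (\ref{integrated}), proving (a). For $\gamma=0$, we may take $q(y)=y^{1+c}$, proving (c).

For (b), let $\omega_1(y):=\min(\omega(y),1/y)$. This function is not integrable: otherwise, monotonicity would give $y\omega_1(y)\to0$, so $\omega_1=\omega$ eventually. Take
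\[
\varphi(y):=\sin^2\log\Bigl(1+\int_1^y\omega_1\Bigr).
\]
Then $\varphi(y+u)-\varphi(y)=o(\omega_1(y))u$ uniformly in $u\ge0$, so Lemma \ref{fit} with $b=0$ and $\epsilon=\omega_1(y)$ gives $\Delta(y)=o(\omega_1(y))$. However, $\gamma_P(y)=\varphi(y)+o(1)$ does not converge, which excludes a GP tail limit.

\subsection{Proof of Theorem \ref{main}}\label{p4}

(a) Fix $\eta\in(0,1)$, with $\varepsilon$ and $\Gamma$ as in Theorem \ref{speed}, and let $C_0$ be as in Lemma \ref{stable}. First, let $\lambda>1$ be so close to $1$ that $C_0|\theta-1|\log\lambda\le2\varepsilon$. With $I:=\int_y^{\lambda y}\Delta$, we will show that
\begin{equation}
(2+\eta)I\ge2\int_y^{\lambda y}\Delta_*-o(\alpha(y)).\label{goal}
\end{equation}
Only those $y$ need to be considered for which $I\le\int_y^{\lambda y}\Delta_*$. For these, $I=O(\alpha(y))$. Since $\Delta_*(z)\le|\theta-1|/(2z)$, also $C_0I\le\varepsilon$, so $\Delta\le\varepsilon$ on $[y+1,\lambda y]$ by Lemma \ref{stable}. By (\ref{pointwise}),
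\begin{equation}
|L(\Gamma(v_2))-L(\Gamma(v_1))|\le(2+\eta)I\quad\forall v_1,v_2\in[y+1,\lambda y].\label{osc}
\end{equation}
By (\ref{lip}), the maximum $\bar m$ of $m(\Gamma)$ on this interval is thus within a bounded factor of its minimum.

We now relate $\Gamma$ to $\gamma_*$. Fix a small $a>0$ with $1+3a<\lambda$. Let $z$ be either $z_1:=y+1$ or $z_2:=\lambda y/(1+3a)$, let $D:=\lfloor az\rfloor$, and set
\[
A:=\frac1D\log\frac{q(z+1+2D)-q(z+1+D)}{q(z+1+D)-q(z+1)}
=\frac1D\log\frac{\sum_{i=0}^{D-1}\exp\ell_1(z+1+i+D)}{\sum_{i=0}^{D-1}\exp\ell_1(z+1+i)}.
\]
For large $y$, $[z,z+2D]\subset[y+1,\lambda y]$. A ratio of sums of positive terms lies between the extreme ratios of corresponding terms. Therefore, $A$ lies between the smallest and the largest of
\[
\frac{\ell_1(z+1+i+D)-\ell_1(z+1+i)}D=\frac1D\sum_{j=0}^{D-1}\gamma_P(z+i+j),\qquad i=0,\dots,D-1.
\]
By Lemma \ref{stable}, $\sum_j\Delta(z+i+j)\le C_0I$. Hence by (\ref{pointwise}), replacing $\gamma_P$ by $\Gamma$ changes each of these averages by $O(\bar mI/D)$. As $\Gamma$ is continuous, there is a $v\in[z,z+2D]$ with $A-\Gamma(v)=O(\bar mI/D)$, and then by (\ref{lip}),
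\[
L(\Gamma(v))=L(A)+O(I/D)=L(A)+o(\alpha(y)).
\]
On the other hand, Lemma \ref{macro} gives $A=\gamma_*(z)+(O(a)+o(1))(1+g(z))/z$. Here and below, the constant in $O(a)$ does not depend on $a$, and $o(1)$ refers to $y\to\infty$ for fixed $a$. We have $m(\gamma_*(z))\sim(z+g(z))/z$, $\alpha(z)\le1$ and $\alpha(z)=O(\alpha(y))$. So for small $a$, (\ref{lip}) yields $L(A)=L(\gamma_*(z))+(O(a)+o(1))\alpha(y)$. Applying this to $z_1$ and $z_2$, we obtain from (\ref{osc})
\begin{equation}
(2+\eta)I\ge|L(\gamma_*(z_2))-L(\gamma_*(z_1))|-(O(a)+o(1))\alpha(y).\label{almost}
\end{equation}

To evaluate the right-hand side, define for $t\in[1,\lambda]$
\[
\Phi(t):=\log\Bigl(1+\frac{g(y)t^\theta+\theta-1}{yt}\Bigr),\qquad\textrm{so}\qquad
\Phi'(t)=\frac{(\theta-1)(g(y)t^\theta-1)}{t\,(yt+g(y)t^\theta+\theta-1)}.
\]
By regular variation of $g$, uniformly in $t$,
\[
L(\gamma_*(yt))=\Phi(t)+o(\alpha(y)),\qquad|\Phi'(t)|=2y\Delta_*(yt)+o(\alpha(y))=O(\alpha(y)).
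\]
For large $y$, $\Phi'$ does not change sign on $[1,\lambda]$: this is evident if $\theta=0$, and otherwise, $g(y)$ tends to $0$ or to $\infty$. The first term on the right of (\ref{almost}) therefore equals $2\int_y^{\lambda y}\Delta_*+(O(a)+o(1))\alpha(y)$. Since $a$ is arbitrarily small, (\ref{goal}) follows.

For a general $\lambda>1$, (\ref{goal}) is obtained by adding it over finitely many adjacent intervals. As $\eta$ is arbitrary and $\int_y^{\lambda y}\Delta_*=O(\alpha(y))$, this proves (\ref{lower}).

(b) We smooth by convolution, as in the theory of smooth variation (\citet{BGT}, Section 1.8). Let $\kappa$ be a smooth probability density with compact support, translated such that $\int h_\theta(\e^t)\kappa(t)dt=0$; then also $\int\e^{\theta t}\kappa(t)dt=1$. For large $y$, define
\[
s(y):=\int\log q(y\e^t)\,\kappa(t)dt,\qquad\tilde q(y):=\e^{s(y)},
\]
and extend $\tilde q$ to a continuous nondecreasing function on $(0,\infty)$. By locally uniform convergence in (\ref{lgw}),
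\begin{equation}
\log\tilde q(y)=\log q(y)+o(g(y)).\label{equiv}
\end{equation}
This implies $\log\tilde q\in ERV_{\{\theta\}}(g)$. It also implies that $q(y/\xi)<\tilde q(y)<q(y\xi)$ eventually for every $\xi>1$, so $\tilde F$ is log-equivalent to $F$. For $j\ge1$, integrating by parts in the limit,
\[
\frac{(y\,d/dy)^js(y)}{g(y)}=(-1)^j\int\frac{\log q(y\e^t)-\log q(y)}{g(y)}\kappa^{(j)}(t)dt\to\theta^{j-1},
\]
with $0^0=1$. Thus $y^js^{(j)}(y)/g(y)$ tends to $1$, $\theta-1$ and $(\theta-1)(\theta-2)$ for $j=1,2,3$. Consequently, $\varphi:=(\log\tilde q')'=s'+s''/s'$ satisfies
\[
\varphi(y)=\frac{g(y)+\theta-1+o(1+g(y))}y,\qquad
\varphi'(y)=\frac{(\theta-1)(g(y)-1)+o(1+g(y))}{y^2}.
\]
In particular, $\liminf\varphi\ge0$ and $m(\varphi(y))\sim(y+g(y))/y$. Take $b=\varphi'(y)$ and $\epsilon=(|\theta-1|+1)\alpha(y)/y$. As $\alpha(y)\ge1/y$, we have $\log(1/\epsilon)=O(\log y)$, so the conditions of Lemma \ref{fit} hold by regular variation of $g$. Its conclusion is (\ref{upper}). The final assertion follows by applying (a) to both $F$ and $\tilde F$.

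\subsection{Proof of Proposition \ref{kolm}}\label{p5}

The proof of Lemma \ref{resid}(a) uses only the Kolmogorov distance, so (\ref{ell}) and (\ref{close}) hold for that distance too. For one fixed $K$ and $d=1$, (\ref{ell}) gives $\Gamma_{K,1}'(y)=O(m(\gamma)\delta)$. Therefore, Theorem \ref{speed} holds for $\Delta_K$ with $\Gamma=\Gamma_{K,1}$ and an absolute constant $C_1\ge2$ in place of $2+\eta$. For $v\in[0,1]$, the map $\bar G\mapsto\min(1,\e^v\bar G)$ on survival functions takes $P_y$ to $P_{y+v}$ and preserves the GP family. Hence $\Delta_K(y+v)\le\e\Delta_K(y)$, which replaces Lemma \ref{stable}. The proofs of Corollary \ref{doa}(a) and Theorem \ref{main}(a) use no other properties of $\Delta$, and give $c=2/C_1$.

For $\Delta_B$, replace $q(y)$ by $\bar q(y):=F^{-1}(\exp(-\e^{-y}))=q(y+o(1))$, which inherits (\ref{lgw}). If $Z$ is a standard Gumbel variable, then $\bar q(y+Z)\sim F^{\e^y}$, and the GEV distributions are those of $\mu+\sigma h_\gamma(\e^Z)$. With $\zeta(u):=-\log(-\log G(\bar q(y+u)))$, the proof of Lemma \ref{resid}(a) gives $|\exp(-\e^{-\zeta(u)})-\exp(-\e^{-u})|\le\delta$, and hence the same representation with $r=O(\delta)$. Powers of GEV distribution functions are GEV, so $\Delta_B(y+v)\le\e\Delta_B(y)$ for $v\in[0,1]$. The argument above now applies to $\bar q$. Note that $\bar q\circ\log\in ERV_{\{\gamma\}}$ implies $U\in ERV_{\{\gamma\}}$ by locally uniform convergence, and hence $\gamma_P\to\gamma$. Finally, (\ref{maxima}) follows from $\Delta_B(y)\le\e\Delta_B(\log\lfloor\e^y\rfloor)$.

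\subsection{Proof of Theorem \ref{single}}\label{p6}

(a) Suppose that such a sequence exists. Fix $t$ in the interval and $a>0$ so small that $t(1+2a)$ is in it too. Let $z:=ty$ and $x_i:=Q_y(z(1+ia))$. By (\ref{extrap}), for every $\xi>1$, eventually $q(z(1+ia)/\xi)\le x_i\le q(z(1+ia)\xi)$ for $i=0,1,2$. So Lemma \ref{macro} applies. As $(x_2-x_1)/(x_1-x_0)=\e^{\gamma_yaz}$ and $a$ is arbitrarily small,
\[
y\gamma_y=g(y)t^{\theta-1}+(\theta-1)/t+o(1+g(y)).
\]
The left-hand side does not depend on $t$. The derivative in $t$ of the first two terms on the right is $(\theta-1)(g(y)t^\theta-1)/t^2$. By (\ref{nondeg}), on compact intervals it eventually has a constant sign and is of exact order $1+g(y)$. Comparing two values of $t$ gives a contradiction.

(b) Since $\Delta\le\sqrt2$, it suffices to exclude that $H(P_y,G_y)\le\e^{-2cy}$ along a sequence, for some $c>0$ and GP distributions $G_y$. In that case, Lemma \ref{resid}(a) would give $q(y+u)=Q_y(y+u+o(1))$ uniformly in $u\in[1,cy]$, with $Q_y$ formed from the parameters of $G_y$. Then for $t\in(1,1+c)$ and $\xi>1$, eventually $q(ty-1)\le Q_y(ty)\le q(ty+1)<q(ty\xi)$. This implies (\ref{extrap}), contradicting (a).

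(c) By (\ref{equiv}), we may assume that $q$ is eventually strictly increasing. Let $\beta(y):=\sup_{z\ge y}(1+\omega(z))/z$, so $1/y\le\beta(y)\to0$. Starting from a large $y_0$, set $y_{j+1}:=y_j(1+\sqrt{\beta(y_j)})$; then $y_j\to\infty$ and $y_{j+1}/y_j\to1$. Let $\tilde q$ interpolate $q$ linearly between these points, so (\ref{equiv}) holds again. For $y\in[y_j,y_{j+1})$, $\tilde P_y$ coincides below $q(y_{j+1})$ with an exponential distribution starting at $\tilde q(y)$. Therefore, $\tilde\Delta^2(y)\le2\e^{y-y_{j+1}}$, and $\tilde\Delta(y)\le\e^{-\omega(y)}$ unless $y_{j+1}-y\le2\beta(y_j)y_{j+1}$. The exceptional $y$ fill a fraction $O(\sqrt{\beta(y_j)})$ of $[y_j,y_{j+1})$, so they form a set of density zero.

\subsection{Lemmas}\label{lemmas}

For a continuous $f$ on $[0,\infty)$ with $f(u)=O(\e^{\beta u})$ for some $\beta<1/2$, let $(\mathcal Sf)(u):=f(u)-\int_0^uf$. Then
\begin{equation}
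\int_0^\infty(\mathcal Sf)^2\e^{-u}du=\int_0^\infty f^2\e^{-u}du,\label{iso}
\end{equation}
because the integrands differ by the derivative of $\e^{-u}(\int_0^uf)^2$. This is the identity between density and hazard scores in \citet{EJ}.

\begin{lemma}\label{stable}
There is an absolute constant $C_0$ such that $\Delta(z)\le C_0\int_{z-1}^z\Delta(y)dy$ for all $F$ and all $z>1$.
\end{lemma}
\begin{proof}
It suffices to show that $\Delta(z)\le C_0\delta$ if $y\in[z-1,z]$, $G$ is GP and $\delta:=H(P_y,G)$. As $\Delta\le\sqrt2$, we may assume $\delta\le1/10$. Atoms of $P_y$ have mass at most $\delta^2$. So $B:=(q(z),\infty)$ satisfies $P_y(B)\ge\e^{-1}-\delta^2\ge1/4$ and $G(B)>0$. The distribution $G(\cdot|B)$ is GP. Normalising two vectors in a Hilbert space multiplies their distance by at most $2$ over the norm of either, so $H(P_y(\cdot|B),G(\cdot|B))\le4\delta$. Finally, $P_z$ is a mixture of $P_y(\cdot|B)$ and an atom at $q(z)$ of mass at most $\e\delta^2$, so $H^2(P_z,P_y(\cdot|B))\le2\e\delta^2$.
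\end{proof}

\begin{lemma}\label{resid}
Let $G$ be a GP distribution function with parameters $\mu,\sigma,\gamma$, and let $\delta:=H(P_y,G)$. Define $\zeta(u):=-\log(1-G(q(y+u)))\in[0,\infty]$ and $r(u):=\zeta(u)-u$. For every $M>1$, there are positive constants $\delta_M$ and $C_M$, depending only on $M$, such that the following hold.

(a) For all $u>0$, $|\e^{-\zeta(u)}-\e^{-u}|\le\delta$, and if $0<\zeta(u)<\infty$, then $q(y+u)=\mu+\sigma h_\gamma(\e^{u+r(u)})$. If $\delta\le\delta_M$, then this representation holds on $[1/M,M]$, with $|r|\le C_M\delta$.

(b) If $\delta\le\delta_M$, then for all $J\in C_c^\infty(1/M,M)$,
\[
\Bigl|\int J'(u)r(u)du\Bigr|\le2\delta\|J\|+C_M\delta^2\sup|J''|.
\]
\end{lemma}
\begin{proof}
For $x=q(y+u)$, we have $P_y((x,\infty))\le\e^{-u}\le P_y([x,\infty))$. Both probabilities are within $\delta$ of $1-G(x)$, since $H$ dominates the Kolmogorov distance and $G$ is continuous. This gives (a).

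For (b), let $\psi:=\mathcal S(J\exp)$, so $\psi'(u)=J'(u)\e^u$. This function is constant near $0$ and near $\infty$, and $\mathbb E\psi^2(E)=\|J\|^2$ by (\ref{iso}). The function $t\mapsto\psi(-\log t)$ and its second derivative are $O(\sup|J''|)$ on $[0,1]$. By Taylor's theorem and (a),
\[
\mathbb E\psi(\zeta(E))-\mathbb E\psi(E)=\int J'r+O(\delta^2\sup|J''|).
\]
The distributions of $\zeta(E)$ and $E$ are the images of $P_y$ and $G$ under $-\log(1-G)$, so their Hellinger distance is at most $\delta$. Their densities $p$ and $p_0$ with respect to a common measure satisfy $p-p_0=2\sqrt{p_0}(\sqrt p-\sqrt{p_0})+(\sqrt p-\sqrt{p_0})^2$. By the Cauchy--Schwarz inequality, the left-hand side above is therefore at most $2\delta\|J\|+\delta^2\sup|\psi|$ in absolute value.
\end{proof}

\begin{lemma}\label{kernel}
$\inf_{K\in\mathcal K}\|K''-\gamma K'\|\le m(\gamma)$ for every $\gamma\in\R$, and $\inf_{K\in\mathcal K}\|K'\|\le1$.
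\end{lemma}
\begin{proof}
Let $\nu>m(\gamma)$, so $\nu>1/2$. Let $K$ be the density of the sum of three independent exponential variables with rates $1$, $1$ and $\nu$. As $K(0)=K'(0)=0$, the Laplace transform of $K''-\gamma K'$ is
\[
\frac{\nu z(z-\gamma)}{(z+1)^2(z+\nu)}.
\]
On the line $\operatorname{Re}z=-1/2$, we have $|z|=|z+1|$, and $|z-\gamma|\le|z+\nu|$ because $m(\gamma)=\frac12+|\gamma+\frac12|$. By Plancherel's theorem,
\[
\|K''-\gamma K'\|^2\le\frac{\nu^2}{2\pi}\int_\R\frac{dt}{1/4+t^2}=\nu^2.
\]
The function $\e^{u/2}K(u)$ is in the Sobolev space $W_0^{2,2}(0,\infty)$, so $K$, $K'$ and $K''$ can be approximated simultaneously in $\|\cdot\|$ using functions in $C_c^\infty(0,\infty)$. Since $|\int J|\le\|J\|$, these can be normalised to lie in $\mathcal K$. For the second assertion, approximate $K(u)=u\e^{-u}$ in the same way in $W_0^{1,2}$; it has $\|K'\|=1$.
\end{proof}

\begin{lemma}\label{macro}
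Assume (\ref{lgw}) and fix $a\in(0,1]$. Suppose that as $z\to\infty$ along a sequence, $\log x_i=\log q(z)+g(z)(h_\theta(1+ia)+o(1))$ for $i=0,1,2$. Then
\[
\frac1{az}\log\frac{x_2-x_1}{x_1-x_0}=\gamma_*(z)+(O(a)+o(1))\frac{1+g(z)}z,
\]
with the constant in $O(a)$ depending only on $\theta$.
\end{lemma}
\begin{proof}
With $s_i:=\log(x_i/x_{i-1})$, the ratio equals $\e^{(s_1+s_2)/2}\sinh(s_2/2)/\sinh(s_1/2)$. As $\log(x^{-1}\sinh x)$ is $1$-Lipschitz, its logarithm is
\[
(s_1+s_2)/2+\log(s_2/s_1)+O(|s_2-s_1|).
\]
Expanding $h_\theta$ at $1$ gives $s_i=g(z)(a+O(a^2)+o(1))$ and $\log(s_2/s_1)=(\theta-1)a+O(a^2)+o(1)$.
\end{proof}

The last lemma supplies the constant in the penultimate approximation of a smooth tail; for the order of the error in such situations, compare \citet{Smith}.

\begin{lemma}\label{fit}
Let $q$ be eventually twice continuously differentiable, with $q'>0$ and with $\varphi:=(\log q')'$ bounded below. Write $\gamma:=\varphi(y)$ and $m:=m(\gamma)$. Suppose that $b=b(y)$ and $\epsilon=\epsilon(y)>0$ satisfy $\epsilon\to0$, $|b|\le\epsilon m$ and
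\[
\varphi(y+u)=\gamma+(b+o(\epsilon m))u
\]
uniformly in $u\in[0,3\log(1/\epsilon)]$ as $y\to\infty$. Then $\Delta(y)\le|b|/(2m)+o(\epsilon)$.
\end{lemma}
\begin{proof}
Passing to subsequences, we may assume that $\gamma\to\gamma_0\in(-\infty,\infty]$. If $\gamma_0>-1/2$, fix $\beta\in(0,1/2)$ with $\gamma_0>-\beta$; otherwise, set $\beta:=0$. Choose $\tau\in(2,3]$ with $\tau\beta<1$. Let $T:=\tau\log(1/\epsilon)$ and $B(u):=(1+u)^2\e^{\beta u}$, so $\epsilon TB(T)\to0$ and $\e^{-T}=o(\epsilon^2)$. Write $\phi(u):=\varphi(y+u)$. We will construct a constant $\hat\gamma$ and functions $f_0$ on $[0,\infty)$ and $f$ on $[0,T]$ with
\begin{gather}
f_0'+\gamma f_0=\gamma+bu-\hat\gamma,\qquad f_0=O(\epsilon)B,\qquad\Bigl(\int_0^\infty f_0^2\e^{-u}du\Bigr)^{1/2}=\frac{|b|}m+o(\epsilon),\label{f0}\\
f'+\phi f=\phi-\hat\gamma,\qquad f-f_0=o(\epsilon)B.\label{f}
\end{gather}
Given (\ref{f0}), the equation in (\ref{f}) is equivalent to $(f-f_0)'+\phi(f-f_0)=R$, where
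\[
R(u):=(\phi(u)-\gamma-bu)-(\phi(u)-\gamma)f_0(u)=o(\epsilon m)u\quad\textrm{on }[0,T].
\]

If $\gamma_0>-1/2$, then eventually $m=1+\gamma$. Take $\hat\gamma:=\gamma+b(1+1/m)$, and let $f_0$ solve the equation in (\ref{f0}) with $f_0(0)=b/m$. Its Laplace transform is
\[
\frac bm\,\frac{(z-1)(z-m)}{z^2(z+\gamma)}.
\]
This has modulus $|b|/(m|z|)$ on $\operatorname{Re}z=1/2$, so the last part of (\ref{f0}) follows from Plancherel's theorem. Treating $\gamma\ge1$ and $\gamma<1$ separately, $\int_0^u\e^{-\gamma(u-v)}dv=O((1+u)\e^{\beta u}/m)$, which gives $f_0=O(\epsilon)B$. Since $\phi-\gamma=O(\epsilon mT)$ on $[0,T]$, the same estimate holds there for $\int_0^u\exp(-\int_v^u\phi)dv$. Hence
\[
f(u):=f_0(u)+\int_0^u\exp\Bigl(-\int_v^u\phi\Bigr)R(v)dv
\]
satisfies (\ref{f}).

If $\gamma_0\le-1/2$, then $m\sim|\gamma|$, and $f_0(u):=b(u-1)/\gamma$ satisfies (\ref{f0}) with $\hat\gamma:=\gamma+b-b/\gamma$. Eventually, $\phi\le-1/4$ on $[0,T]$, so (\ref{f}) is satisfied by
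\[
f(u):=f_0(u)-\int_u^T\exp\Bigl(\int_u^v\phi\Bigr)R(v)dv.
\]

In both cases, $T\sup_{[0,T]}|f|\to0$. Let $x(u):=q(y+u)-q(y)$, and let $G$ be the GP distribution with location $q(y)$, scale $\sigma:=x'(0)(1-f(0))$ and shape $\hat\gamma$. By (\ref{f}), $(x'(1-f))'=\hat\gamma x'$, so $\sigma+\hat\gamma x=x'(1-f)>0$ on $[0,T]$. The function $\zeta$ of Lemma \ref{resid} therefore satisfies $\zeta(0)=0$ and $\zeta'=x'/(\sigma+\hat\gamma x)=1/(1-f)$. It follows that $\zeta(T)=T+o(1)$ and, uniformly on $[0,T]$,
\[
\sqrt{\zeta'(u)}\,\e^{-(\zeta(u)-u)/2}-1=\tfrac12(\mathcal Sf_0)(u)+o(\epsilon)(1+u)B(u).
\]
Taking $u$ as the variable of integration below $q(y+T)$, and bounding the rest by the masses of the two tails,
\[
H^2(P_y,G)\le\int_0^T\Bigl(\sqrt{\zeta'(u)}\,\e^{-(\zeta(u)-u)/2}-1\Bigr)^2\e^{-u}du+\e^{-T}+\e^{-\zeta(T)}.
\]
Since $\beta<1/2$, (\ref{iso}) and (\ref{f0}) now give $H(P_y,G)\le|b|/(2m)+o(\epsilon)$.
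\end{proof}

\end{document}
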